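# The Hankel Norm Determines the $H_\infty$ Norm of Convex Discrete-Time Stochastic Systems up to a Nearly Linear Factor in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time nonlinear stochastic systems with $n$ states whose squared output is, along every noise path, a nondecreasing function of a convex function of the past disturbances. The realization may be smooth, linear in its dynamics, or monotone and convex. For such systems the $H_\infty$ norm is at most $400\,n\sqrt{\log_2(10n)}$ times the Hankel norm, in which the disturbance is switched off at a stopping time and only the later output is counted. No decay rate or growth bound is assumed. The factor improves to $107n$ for positively homogeneous systems and cannot be less than $2n$. Under continuity assumptions this gives a bounded real lemma in which the output and the disturbance occur in different inequalities. We also show that, for linear plants with bounded random coefficients on a finite horizon, the disturbance-free optimal regulator is within a factor $78n$ of every strictly causal $H_\infty$ controller.

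## 1. Introduction

$H_\infty$ control began with Zames [1] and received its state-space form in [2]. Lin and Byrnes [3] treated deterministic nonlinear systems in discrete time. Stochastic bounded real lemmas were obtained for linear Itô systems in [4], for linear discrete-time systems in [5], and for affine nonlinear Itô systems in [6]. For nonlinear discrete-time stochastic systems, Berman and Shaked [7] gave a Hamilton–Jacobi inequality in which the output, the disturbance and a conditional expectation are coupled.

Lin, Zhang, Zhang and Chen [8] proposed using convexity to undo this coupling. They start from the Lyapunov function $\bar V(x)$, the expected output energy of the undisturbed motion from $x$, and seek to deduce external stability from it. Their bounded real lemma assumes that $\bar V$ contracts in mean at a uniform rate, that the disturbance matrices are constant, and that the level $\gamma$ already satisfies an inequality involving the rate. This leaves open how much the undisturbed motion says about the $H_\infty$ norm when no rate is available.

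For stable deterministic linear time-invariant systems without feedthrough, the answer is classical. By Glover [9] and Enns [10], the $H_\infty$ norm is at most $2n$ times the Hankel norm, which compares $\bar V(x)$ with the energy needed to reach $x$. Scherpen [11] developed the corresponding energy functions for nonlinear systems. Benner, Damm and Rodriguez Cruz [12] prove a bound of the Glover–Enns type for linear time-invariant Itô systems, in terms of solutions of matrix inequalities.

In analysis, the deterministic time-varying case corresponds to the weighted Hardy inequality. It was characterized by Muckenhoupt [13] for scalar weights and recently in [14] for matrix weights. Culiuc and Treil [15] proved a matrix-weighted martingale embedding theorem from a quadratic testing condition, with a loss of order $n$ in norm.

Three obstacles separate these results from the nonlinear stochastic problem.

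- Convexity of $\bar V$ is not enough. Example 5.2 has a convex $\bar V$, a finite Hankel norm and an infinite $H_\infty$ norm.
- A deterministic theorem cannot be applied path by path. Take $x_{k+1}=a_kx_k+v_k$ with i.i.d. $a_k$, $\mathbb Ea_k^2<1$ and $\mathbb P(|a_k|>1)>0$. The stochastic gain from $v$ to $x$ is finite, but almost every path has infinite gain.
- A convex system need not be homogeneous, so Gramians and scaling arguments are unavailable.

This paper considers the system

$$x_{k+1}=F(x_k,v_k,\omega_k),\qquad z_k=m(x_k),\qquad x_0=0\in\mathbb R^n. \tag{1}$$

Here $F$ and $m$ are Borel, $F(0,0,\cdot)=0$ and $m(0)=0$. Our hypothesis, $(A_1)$ below, is convexity with respect to the disturbance sequence. Under it we prove that the $H_\infty$ norm $\|\mathcal L\|$ and the Hankel norm $\|\mathcal H\|$ satisfy

$$\|\mathcal H\|\le\|\mathcal L\|\le\kappa_n\|\mathcal H\|,\qquad \kappa_n=400\,n\sqrt{\log_2(10n)}. \tag{2}$$

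A version with polynomial constants holds for arbitrary disturbance costs.

The proof cuts the disturbance into pieces. The cuts are made at stopping times, each instant belongs to at most $10n+1$ pieces, and the present output is dominated by the responses to pieces that have already ended. For a scalar state, the idea is Maz'ya's truncation at doubling levels [16]. Domination of a vector by a sparse family is also the theme of [17]. The new ingredient is a causal rule that achieves this in $\mathbb R^n$ with overlap proportional to $n$.

Section 2 gives the definitions and auxiliary facts. Section 3 proves the splitting lemma, inequality (2) and the bounded real lemma. Section 4 treats state feedback, and Section 5 contains examples.

We use the following notation. $\mathbb N=\{0,1,\dots\}$; $|\cdot|$: the Euclidean norm; $s_+=\max(s,0)$; $[s,t)$: an interval of integers; $v1_I$: the sequence equal to $v$ on $I$ and to $0$ elsewhere; $\|W\|_F$ and $\|W\|_*$: the Frobenius norm and the sum of the singular values of $W$.

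## 2. Preliminaries

The $\omega_k$ are i.i.d. random vectors, and $\mathscr F_k=\sigma(\omega_0,\dots,\omega_{k-1})$. A sequence $v$ is adapted if each $v_k$ is $\mathscr F_k$-measurable. We put $\|v\|^2=\sum_k\mathbb E|v_k|^2$, and write $x_k(v)$ and $z_k(v)$ for the state and output of (1).

**Definition 2.1.** A *stopped disturbance* is a pair $(v,\tau)$, where $\tau$ is a bounded stopping time, $v$ is adapted, and $v_k=0$ for $k\ge\tau$.

The norm $\|\mathcal L\|$ is the least $\gamma\in[0,\infty]$ with $\|z(v)\|\le\gamma\|v\|$ for all adapted $v$ of finite norm. The system is *externally stable* if $\|\mathcal L\|<\infty$.

The *Hankel norm* $\|\mathcal H\|$ is the least $h\in[0,\infty]$ such that every stopped disturbance of finite norm satisfies

$$\mathbb E\sum_{t\ge\tau}|z_t(v)|^2\le h^2\|v\|^2. \tag{3}$$

Let $\bar V(x)=\sum_{k\ge0}\mathbb E|m(x_k)|^2$, computed with $x_0=x$ and $v=0$. By the Markov property, the left side of (3) equals $\mathbb E\bar V(x_\tau(v))$.

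Definition 2.1 will also be used for linear systems

$$\xi_{k+1}=A_k\xi_k+B_kv_k,\qquad z_k=C_k\xi_k,\qquad \xi_0=0\in\mathbb R^n. \tag{4}$$

For these the filtration may be arbitrary. The matrices $A_k,B_k$ are $\mathscr F_{k+1}$-measurable and $C_k$ is $\mathscr F_k$-measurable.

Our convexity assumption says that the system lies above its tangents.

**$(A_1)$:** We have $|m|^2=\varphi\circ\ell$, where $\ell:\mathbb R^n\to\mathbb R$ is Borel and $\varphi:\mathbb R\to[0,\infty)$ is nondecreasing. There are Borel functions $A(x,v,\omega)$, $B(x,v,\omega)$ and $c(x)$ such that, for every noise path, every $t$ and all sequences $v,v'$,

$$\ell(x_t(v'))\ge\ell(x_t(v))+c(x_t(v))^T\xi_t(v'-v). \tag{5}$$

Here $\xi(\cdot)$ is the state of (4) with $A_k=A(x_k(v),v_k,\omega_k)$ and $B_k=B(x_k(v),v_k,\omega_k)$.

**Lemma 2.1.** *Let $|m|^2=\varphi\circ\ell$ with $\varphi$ nonnegative and nondecreasing. Then $(A_1)$ holds in each of the following cases.*

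*(a) $F(\cdot,\cdot,\omega)$ and $\ell$ are $C^1$, and $\ell(x_t(v))$ is convex in $(v_0,\dots,v_{t-1})$ for every $t$ and every noise path.*

*(b) $F(\cdot,\cdot,\omega)$ is linear and $\ell$ is convex.*

*(c) Each component of $F(\cdot,\cdot,\omega)$ is convex in $(x,v)$ and nondecreasing in each coordinate of $x$, and $\ell$ is convex and nondecreasing in each coordinate.*

*Proof.* In (a), take the Jacobians and $c=\nabla\ell$. Then (5) is the tangent inequality. In (b), let $c$ be the subgradient of $\ell$ of least norm.

In (c), take subgradients of least norm both for $c$ and for the rows of $(A,B)$. Monotonicity makes $A$ and $c$ entrywise nonnegative. Induction gives $x_k(v')\ge x_k(v)+\xi_k(v'-v)$ componentwise, and (5) follows.

Subgradients of least norm are Borel, being limits of gradients of Moreau envelopes. ∎

Case (b) includes dead-zone penalties and the indicator of the complement of a closed convex set containing $0$. Case (c) includes max-plus and queueing recursions, and rectified linear networks with nonnegative recurrent weights.

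We shall need the following theorem of Lewis [18].

**Lemma 2.2.** *Let $2\le p<\infty$. Every subspace of $\ell_p$ of dimension at most $n$ carries a Euclidean norm $|\cdot|_E$ with $\|y\|_p\le|y|_E\le n^{1/2-1/p}\|y\|_p$.*

The next lemma limits the size of a nearly triangular matrix of low rank.

**Lemma 2.3.** *Let $W$ be a real $D\times D$ matrix of rank at most $n<D$. Suppose that, for positive $\beta,\rho,K$ and all $k$,*

$$W_{kk}\ge\rho\beta,\qquad\sum_{j>k}W_{kj}^2\le\beta^2,\qquad\|W\|_*\le K\beta D.$$

*Then $\rho^D\le\big(2(K+1)D/n\big)^n$.*

*Proof.* Scale so that $\beta=1$. Write $W=L+U$, with $L$ lower triangular and $U$ strictly upper triangular. Then $\|U\|_F^2\le D$, so $\|U\|_*\le D$ and $\|L\|_*\le(K+1)D$.

Let $s_1\ge\dots\ge s_D$ be the singular values of $L$. Since $W$ has rank at most $n$, the Eckart–Young theorem gives $\sum_{i>n}s_i^2\le\|L-W\|_F^2\le D$. Apply the arithmetic–geometric mean inequality to the first $n$ singular values and to the squares of the others:

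$$\rho^D\le\det L\le\Big(\frac{(K+1)D}{n}\Big)^n\Big(\frac D{D-n}\Big)^{(D-n)/2}.$$

The last factor is at most $e^{n/2}<2^n$. ∎

## 3. A Hankel-norm version of the bounded real lemma

Throughout this section, $D=10n$ and $p_n=2+1/\log_2D$. We use two choices of a function $\pi$ and a constant $\theta$:

- **(I)** $\pi(s)=|s|^p$ with $2\le p\le p_n$, and $\theta=13$.
- **(II)** $\pi(s)=0$ for $|s|\le1$ and $\pi(s)=\infty$ otherwise, and $\theta=D$.

Let matrices $A_k\in\mathbb R^{n\times n}$ and vectors $w_k\in\mathbb R^n$ be given. For $I\subset\mathbb N$, let $\xi^I$ solve

$$\xi^I_{k+1}=A_k\xi^I_k+1_I(k)w_k,\qquad\xi_0^I=0,$$

and put $\xi=\xi^{\mathbb N}$.

**Lemma 3.1 (Causal splitting).** *For either choice there is a rule producing a sequence of intervals $I_i=[\sigma_i,\tau_i)$, with $\sigma_i<\tau_i\le\infty$ and repetitions allowed, such that:*

*(a) $\sigma_i$ does not depend on the data, and $\{\tau_i\le t\}$ is a Borel condition on $(A_k,w_k)_{k<t}$;*

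*(b) every $k\in\mathbb N$ lies in at most $D+1$ of the intervals;*

*(c) for all $t\in\mathbb N$ and $\psi\in\mathbb R^n$,*

$$\psi^T\xi_t\le\theta D+\sum_{i:\tau_i\le t}\pi\big(\psi^T\xi_t^{I_i}\big). \tag{6}$$

*Proof.* **Step 1: the rule.** At time $t$ we keep a finite list of completed intervals, all contained in $[0,t)$, and marks $0=s_0<s_1<\dots<s_q=t$. We maintain $q\le D$ and the invariant

$$\psi^T\xi_t^{[0,s_j)}\le\theta j+\sum_{I\text{ completed}}\pi(\psi^T\xi_t^I)\qquad(0\le j\le q,\ \psi\in\mathbb R^n). \tag{7}$$

At $t=0$ the list is empty and $q=0$.

On passing to time $t+1$, every state vector in (7) is multiplied by $A_t$. Applying (7) to $A_t^T\psi$ shows that the inequalities persist. Now add $[t,t+1)$ to the list, and write

$$x=\xi_{t+1},\qquad\zeta_j=\xi_{t+1}^{[0,s_j)},\qquad y_j=x-\zeta_j=\xi_{t+1}^{[s_j,t+1)},$$

$$\Phi(\psi)=\sum_{I\text{ completed}}\pi(\psi^T\xi^I_{t+1}).$$

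Since $x=\zeta_q+w_t$ and $s\le1+\pi(s)$,

$$\psi^Tx\le\theta q+1+\Phi(\psi). \tag{8}$$

Hence $k=q+1$ satisfies

$$\psi^Tx\le\theta k+\Phi(\psi)+\sum_{i=k}^q\pi(\psi^Ty_i)\qquad\text{for all }\psi. \tag{9}$$

Take the least $k\ge1$ satisfying (9). Add the intervals $[s_i,t+1)$, $k\le i\le q$, to the list and delete their marks. Then place the mark $s_k=t+1$ and set $q=k$. By (9), the invariant holds for the new marks.

It remains to show that $k\le D$. Suppose not. Then the old $q$ equals $D$, and for each $k=1,\dots,D$ some $\psi_k$ violates (9). Put

$$M_{kj}=\psi_k^Ty_j,\qquad\Delta_j(\psi)=\theta j+\Phi(\psi)-\psi^T\zeta_j\ge0.$$

Substituting $x=\zeta_j+y_j$ in the violated inequality gives, for $0\le j\le D$,

$$M_{kj}>\theta(k-j)+\Delta_j(\psi_k)+\sum_{i=k}^D\pi(M_{ki}). \tag{10}$$

In particular $M_{k,k-1}>\theta$.

**Step 2: a contradiction for (I).** We have $p<2.302$, and therefore

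$$p(p-1)<3,\qquad D^{p-2}\le2,\qquad D^{1/2-1/p}\le2^{1/4}<1.2.$$

Taking $j=k$ in (10) gives $M_{kk}>|M_{kk}|^p$, so $0<M_{kk}<1$. Taking $j=k$ and $j=k+1$ then gives

$$\sum_{i\ge k}|M_{ki}|^p<1,\qquad\Delta_k(\psi_k)<1,\qquad\Delta_{k+1}(\psi_k)<14, \tag{11}$$

the last for $k<D$. With $\psi_0=0$, these inequalities also hold for $k=0$.

For $1\le k,j\le D$, define

$$\delta_k=\psi_k-\psi_{k-1},\qquad a_j=\zeta_j-\zeta_{j-1},\qquad W_{kj}=\delta_k^Ta_j.$$

The matrix $W$ has rank at most $n$, and

$$W_{kj}=M_{k,j-1}-M_{kj}-M_{k-1,j-1}+M_{k-1,j}.$$

By (11) and Hölder's inequality, each sequence $(M_{ki})_{i\ge k}$ has Euclidean norm at most $1.2$. Hence

$$W_{kk}>13-3=10,\qquad\sum_{j>k}W_{kj}^2\le(4\cdot1.2)^2<5^2. \tag{12}$$

To bound $\|W\|_*$, use the seminorm $\|\psi\|_\Phi=\Phi(\psi)^{1/p}$. Clarkson's scalar inequality $|\frac{s+t}2|^p+|\frac{s-t}2|^p\le\frac12(|s|^p+|t|^p)$ gives

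$$\Delta_k\Big(\frac{\psi_k+\psi_{k-1}}2\Big)+\Phi(\delta_k/2)\le\frac{\Delta_k(\psi_k)+\Delta_k(\psi_{k-1})}2<7.5.$$

Thus $\|\delta_k\|_\Phi<6$, and consequently $\|\psi_{k-1}\|_\Phi+1\le6D\le D^2$.

Next let $\psi=\psi_{k-1}$ and $\|\chi\|_\Phi\le1$. Taylor's formula and Hölder's inequality give

$$\Phi(\psi+\chi)+\Phi(\psi-\chi)-2\Phi(\psi)\le p(p-1)(\|\psi\|_\Phi+1)^{p-2}\le12.$$

It follows that

$$0\le\Delta_k(\psi+\chi)+\Delta_{k-1}(\psi-\chi)\le14+1+12-\chi^Ta_k.$$

So $|\chi^Ta_k|\le27\|\chi\|_\Phi$ for all $\chi$.

The quotient of $\mathbb R^n$ by the kernel of $\|\cdot\|_\Phi$ is isometric to a subspace of $\ell_p$. In the Euclidean norm of Lemma 2.2, each $\delta_k$ has norm at most $7.2$, and each functional $a_j$ has norm at most $27$. Thus $W$ is a product of two matrices with Frobenius norms at most $7.2\sqrt D$ and $27\sqrt D$. This gives $\|W\|_*\le195D$.

By (12), Lemma 2.3 applies with $\beta=5$, $\rho=2$ and $K=39$. It yields $2^{10n}\le800^n$, which is false.

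**Step 3: a contradiction for (II).** A violation of (9) forces $\Phi(\psi_k)=0$ and $|M_{ki}|\le1$ for $i\ge k$. Apply (7) and (8) to $\pm\psi_k$. For $j<D$ this gives

$$|M_{kj}|\le\theta D+1+\theta j\le2D^2.$$

Put $W_{kj}=M_{k,j-1}$. This matrix has rank at most $n$, and

$$W_{kk}>D,\qquad\sum_{j>k}W_{kj}^2\le D,\qquad\|W\|_*\le\sqrt n\,\|W\|_F\le2\sqrt n\,D^3.$$

Lemma 2.3 applies with $\beta=\rho=\sqrt D$ and $K=D^2$. It yields $D^5\le20(D^2+1)$, which is false for $D\ge10$.

**Step 4: the three properties.** The intervals are the singletons $[s,s+1)$ for $s\ge0$, together with one interval for each $s\ge1$ that runs from $s$ until the mark $s$ is deleted.

At most $D$ positive marks are present at any time, which gives (b). The invariant with $j=q$ gives (c).

For (a), it suffices that (9) can be tested on rational $\psi$. For (I) this follows from continuity. For (II), the right side of (9) is constant on a convex neighbourhood of $0$ and infinite elsewhere, and the rational points are dense in that neighbourhood. ∎

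We apply Lemma 3.1 along each noise path with $w_k=B_kv_k$, where $v$ is adapted. By (a), the $\tau_i$ are stopping times. The next lemma adds up the costs of the pieces. It applies to both (1) and (4).

**Lemma 3.2.** *Let $r$ be a Borel function with values in $[0,\infty]$ and $r(0)=0$. Suppose that every stopped disturbance $(v',\tau)$ satisfies*

$$\mathbb E\sum_{t\ge\tau}|z_t(v')|^2\le\mathbb E\sum_kr(v'_k). \tag{13}$$

*Then, for every real $\lambda$,*

$$\mathbb E\sum_t\sum_{i:\tau_i\le t}|z_t(\lambda v1_{I_i})|^2\le11n\,\mathbb E\sum_kr(\lambda v_k).$$

*Proof.* Fix $N$. The sequence $\lambda v1_{I_i\cap[0,N)}$ is adapted and vanishes from time $\tau_i\wedge N$ on. It equals $\lambda v1_{I_i}$ on $\{\tau_i\le N\}$. Hence (13) gives

$$\mathbb E\sum_{\tau_i\le t\le N}|z_t(\lambda v1_{I_i})|^2\le\mathbb E\sum_{k\in I_i}r(\lambda v_k).$$

Sum over $i$, use Lemma 3.1(b) with $D+1\le11n$, and let $N\to\infty$. ∎

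**Proposition 3.1.** *Every linear system (4) satisfies $\|\mathcal L\|\le76n\|\mathcal H\|$.*

*Proof.* Use (I) with $p=2$, so that $\theta D=130n$. Replacing $\psi$ by its multiples in (6) and optimizing gives

$$(\psi^T\xi_t)^2\le520n\sum_{i:\tau_i\le t}(\psi^T\xi_t^{I_i})^2.$$

Sum this over the rows $\psi^T$ of $C_t$. For any $h>\|\mathcal H\|$, Lemma 3.2 with $r(v)=h^2|v|^2$ now gives $\|z(v)\|^2\le5720n^2h^2\|v\|^2$. ∎

We can now prove the main result.

**Theorem 3.1.** *Suppose that system (1) satisfies $(A_1)$. Then*

$$\|\mathcal H\|\le\|\mathcal L\|\le\kappa_n\|\mathcal H\|,\qquad\kappa_n=400\,n\sqrt{\log_2(10n)}.$$

*If $F(\cdot,\cdot,\omega)$ and $m$ are also positively homogeneous of degree one, then $\|\mathcal L\|\le107n\|\mathcal H\|$.*

*Proof.* The first inequality is immediate. For the others, let $\|\mathcal H\|<h<\infty$ and fix an adapted $v$ of finite norm. Apply Lemma 3.1 to the linear system that $(A_1)$ associates with $v$. Define

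$$Z_{t,i}(\lambda)=|z_t(\lambda v1_{I_i})|^2+|z_t(-\lambda v1_{I_i})|^2,$$

where $z$ is the output of the nonlinear system (1).

Fix a path and a time $t$ with $z_t(v)\ne0$. Put $c=c(x_t(v))$ and $b=c^T\xi_t(v)$. Since $\varphi(\ell(0))=0$, we have $\ell(x_t(v))>\ell(0)$. Taking $v'=0$ in (5) therefore shows that $b>0$.

By (5) and the monotonicity of $\varphi$, every $v'$ with $c^T\xi_t(v')\ge b$ satisfies $|z_t(v')|\ge|z_t(v)|$. Writing $\mu_i=|c^T\xi_t^{I_i}|/b$, we obtain

$$\lambda\mu_i\ge1\quad\Longrightarrow\quad Z_{t,i}(\lambda)\ge|z_t(v)|^2. \tag{14}$$

Use (I), put $\Lambda=\theta D=130n$, and take $\psi=2\Lambda c/b$ in (6). This gives

$$\sum_{i:\tau_i\le t}\mu_i^p\ge2^{-p}\Lambda^{1-p}. \tag{15}$$

The right side is less than $1$, so (15) remains true with $\min(\mu_i,1)$ in place of $\mu_i$. Moreover,

$$\min(\mu,1)^p=\int_1^\infty1_{\{\lambda\mu\ge1\}}\,p\lambda^{-p-1}\,d\lambda.$$

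Combining these facts with (14) gives

$$|z_t(v)|^2\le2^p\Lambda^{p-1}\sum_{i:\tau_i\le t}\int_1^\infty Z_{t,i}(\lambda)\,p\lambda^{-p-1}\,d\lambda.$$

This also holds when $z_t(v)=0$.

Take $p=p_n$, sum over $t$ and take expectations. Tonelli's theorem and Lemma 3.2 give

$$\|z(v)\|^2\le4\Lambda(2\Lambda)^{p-2}\cdot22n\cdot\frac p{p-2}\,h^2\|v\|^2.$$

Here $(2\Lambda)^{p-2}=(26D)^{p-2}<6$ and $p/(p-2)<2.302\log_2D$. The coefficient of $h^2\|v\|^2$ is therefore less than $\kappa_n^2$.

In the homogeneous case take $p=2$. Now $Z_{t,i}(\lambda)=\lambda^2Z_{t,i}(1)$, so (14) gives $Z_{t,i}(1)\ge\mu_i^2|z_t(v)|^2$. By (15),

$$|z_t(v)|^2\le520n\sum_{i:\tau_i\le t}Z_{t,i}(1).$$

Lemma 3.2 gives $\|z(v)\|^2\le11440n^2h^2\|v\|^2$, and $11440<107^2$. ∎

Choice (II) allows any disturbance cost. This includes exponential costs and, through the value $+\infty$, amplitude constraints.

**Theorem 3.2.** *Suppose that system (1) satisfies $(A_1)$, and that (13) holds for some $r$ as in Lemma 3.2. Then every adapted $v$ satisfies*

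$$\|z(v)\|^2\le11n\sum_k\mathbb E\big[r(100n^2v_k)+r(-100n^2v_k)\big].$$

*Proof.* Use (II) and keep the notation of the preceding proof, so that (14) holds whenever $z_t(v)\ne0$. Only finitely many $i$ have $\tau_i\le t$.

Suppose that all of them had $D^2\mu_i<1$. Then $\psi=\lambda c/b$, with $\lambda$ slightly larger than $\theta D=D^2$, would violate (6). Hence some $i$ has $D^2\mu_i\ge1$, and (14) gives

$$|z_t(v)|^2\le\max_{i:\tau_i\le t}Z_{t,i}(100n^2).$$

Bound the maximum by the sum and apply Lemma 3.2. ∎

We next express Theorem 3.1 by pointwise inequalities.

**Theorem 3.3 (Stochastic bounded real lemma).** *Suppose that $(A_1)$ holds, that $F(\cdot,\cdot,\omega)$ is continuous, and that $|m|$ is lower semicontinuous. For $\eta>0$, the following are equivalent.*

*(i) $\|\mathcal H\|\le\eta$.*

*(ii) There are Borel functions $V,R:\mathbb R^n\to[0,\infty]$ with $V\le R$ and $R(0)=0$ such that, for all $x$ and $v$,*

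$$\mathbb EV(F(x,0,\omega_0))+|m(x)|^2\le V(x), \tag{16}$$

$$\mathbb ER(F(x,v,\omega_0))\le R(x)+\eta^2|v|^2. \tag{17}$$

*These conditions hold if $\|\mathcal L\|\le\eta$, and they imply $\|\mathcal L\|\le\kappa_n\eta$. In particular, the system is externally stable if and only if (ii) holds for some $\eta$.*

*Proof.* Assume (ii). Iterating (16) gives $\bar V\le V$. Iterating (17) up to the bounded time $\tau$ gives $\mathbb ER(x_\tau)\le\eta^2\|v\|^2$ for every stopped disturbance. Hence $\mathbb E\bar V(x_\tau)\le\eta^2\|v\|^2$, which is (i).

Assume (i). The function $V=\bar V$ satisfies (16) with equality, and it is lower semicontinuous by Fatou's lemma. Choose increasing nonempty finite sets $Q_j$ of disturbance values with dense union. Define $R_0=\bar V$ and

$$R_{j+1}(x)=\max\Big\{\bar V(x),\ \max_{v\in Q_j}\big[\mathbb ER_j(F(x,v,\omega_0))-\eta^2|v|^2\big]\Big\}.$$

These functions increase with $j$ and are lower semicontinuous. So $R=\sup_jR_j\ge\bar V$ is lower semicontinuous. Monotone convergence gives (17) for $v\in\bigcup Q_j$, and Fatou's lemma extends it to all $v$.

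Finally, start from $x=0$ and follow the maximizers in the recursion for $R_j$, stopping when $\bar V$ is selected. This produces a stopped disturbance with bounded values for which

$$R_j(0)=\mathbb E\bar V(x_\tau)-\eta^2\|v\|^2\le0.$$

Thus $R(0)=0$. The remaining assertions follow from Theorem 3.1. ∎

**Remark 3.1.** Inequality (16) is the Lyapunov inequality used for internal stability in [8], and it contains no disturbance. Inequality (17) contains no output. One function $R$ therefore certifies every output that satisfies $(A_1)$ and has $\bar V\le R$. The implication from (ii) to $\|\mathcal L\|\le\kappa_n\eta$ uses no continuity. An additional output $m_1(x_k)v_k$, as in [8], increases $\|\mathcal L\|^2$ by at most $\sup_x\|m_1(x)\|^2$.

For smooth systems without convexity, an incremental statement remains true. Define $\|\mathcal L\|_{\rm inc}$ and $\|\mathcal H\|_{\rm inc}$ as in Definition 2.1, with $z(v)$ replaced by $z(\bar v+v)-z(\bar v)$. The bounds are required to hold for all adapted $\bar v$ of finite norm.

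**Corollary 3.1.** *If $F(\cdot,\cdot,\omega)$ and $m$ are $C^1$, then $\|\mathcal L\|_{\rm inc}\le76n\|\mathcal H\|_{\rm inc}$.*

*Proof.* The pathwise derivative $z'(\bar v)$ is a system of the form (4). Fatou's lemma, applied to difference quotients, bounds its Hankel norm by $\|\mathcal H\|_{\rm inc}$. Apply Proposition 3.1 and Minkowski's inequality to

$$z(\bar v+v)-z(\bar v)=\int_0^1z'(\bar v+sv)v\,ds.\qquad∎$$

## 4. $H_\infty$ control by disturbance-free design

Theorem 3.3 applies to any state feedback whose closed loop satisfies its hypotheses. In [8], the feedback is chosen by minimizing an expression that does not contain the disturbance. We now bound the loss from ignoring the disturbance altogether, for linear plants with random coefficients.

On an arbitrary filtration, consider

$$x_{k+1}=A_kx_k+B_ku_k+G_kv_k,\qquad z_k=\begin{bmatrix}C_kx_k\\u_k\end{bmatrix},\qquad0\le k<N, \tag{18}$$

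with $x_0=0\in\mathbb R^n$. The matrices $A_k,B_k,G_k$ are bounded and $\mathscr F_{k+1}$-measurable. The matrix $C_k$ is bounded and $\mathscr F_k$-measurable. This covers bounded multiplicative noise and Markov jumps.

A *strictly causal controller* has the form $u_k=\alpha_k(\omega,v_0,\dots,v_{k-1})$, where $\alpha_k$ is measurable for the product of $\mathscr F_k$ and the Borel field. Every nonlinear state feedback with memory has this form.

Write $\mathbb E_k=\mathbb E[\,\cdot\,|\mathscr F_k]$. The disturbance-free optimal regulator $u_k=K_kx_k$ is defined by $X_N=0$ and

$$\Gamma_k=I+\mathbb E_k[B_k^TX_{k+1}B_k],\qquad K_k=-\Gamma_k^{-1}\mathbb E_k[B_k^TX_{k+1}A_k],$$

$$\bar A_k=A_k+B_kK_k,\qquad X_k=C_k^TC_k+K_k^TK_k+\mathbb E_k[\bar A_k^TX_{k+1}\bar A_k].$$

These formulas do not involve $G_k$.

**Theorem 4.1.** *If some strictly causal controller gives (18) a gain of at most $\gamma$, then $u_k=K_kx_k$ gives it a gain of at most $78n\gamma$.*

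*Proof.* Put

$$S_k=\mathbb E_k[G_k^TX_{k+1}\bar A_k],\qquad T_k=\mathbb E_k[G_k^TX_{k+1}B_k].$$

Let $(x,u,z)$ be a square-integrable trajectory with disturbance $v$, and let $(x',u',z')$ be one without disturbance. Write $e=u-Kx$ and $e'=u'-Kx'$. Since $K_k+\mathbb E_k[B_k^TX_{k+1}\bar A_k]=0$, expansion gives

$$z_k^Tz_k'+\mathbb E_k[x_{k+1}^TX_{k+1}x'_{k+1}]-x_k^TX_kx'_k=e_k^T\Gamma_ke_k'+v_k^T(S_kx'_k+T_ke'_k).$$

Sum over $k$ and take expectations:

$$\langle z,z'\rangle=\langle e,\Gamma e'\rangle+\langle v,Sx'+Te'\rangle. \tag{19}$$

In particular $\|z'\|=\|\Gamma^{1/2}e'\|$.

Let $z^\circ,e^\circ$ belong to the given controller. Its gain is finite, so it produces $u=0$ when $v=0$. By strict causality, if $v_k=0$ for all $k$ before a stopping time $\tau$, then $e^\circ_k=0$ for $k\le\tau$.

Suppose first that $e'$ vanishes from $\tau$ on, and take $v_k=1_{\{k\ge\tau\}}S_kx'_k$. Then (19) gives

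$$\|v\|^2=\langle z^\circ,z'\rangle\le\gamma\|v\|\,\|\Gamma^{1/2}e'\|.$$

Thus the $n$-state linear system $\Gamma^{1/2}e'\mapsto Sx'$, extended by zero beyond the horizon, has Hankel norm at most $\gamma$. By Proposition 3.1, $\|Sx'\|\le76n\gamma\|z'\|$ for every $e'$.

Suppose next that $e'$ is supported at a single time $k$, and take $v=Te'$. Then $e_k^\circ=0$ and $x'_k=0$, so (19) gives $\|Te'\|\le\gamma\|\Gamma^{1/2}e'\|$. Squaring and summing over $k$ extends this to every $e'$.

Now fix any $v$, and let $z^K$ be the output under the regulator. The difference $z'=z^\circ-z^K$ is the output of a trajectory without disturbance. Put $a=(76n+1)\gamma\|v\|$. By (19) with $e=0$, we have $|\langle z^K,z'\rangle|\le a\|z'\|$. Hence

$$\gamma^2\|v\|^2\ge\|z^K+z'\|^2\ge\|z^K\|^2-2a\|z'\|+\|z'\|^2\ge\|z^K\|^2-a^2.$$

The claim follows from $1+(76n+1)^2\le(78n)^2$. ∎

**Remark 4.1.** For deterministic time-invariant plants, an estimate of this kind can be derived from Glover's bound [9]. The closest result for random coefficients known to us is the quadratic embedding theorem of [15].

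## 5. Examples

**Example 5.1 (The factor is at least $2n$).** We use the familiar extremal family for the Glover–Enns bound. Let $a_j=1-\varepsilon^j$ and

$$x^{(j)}_{k+1}=a_jx_k^{(j)}+(1-a_j)v_k\quad(1\le j\le n),\qquad z_k=\sum_jx_k^{(j)}.$$

This system is homogeneous and satisfies $(A_1)$. Its static gain is $n$, so $\|\mathcal L\|\ge n$.

Its Hankel matrix is $\sum_j(1+a_j)^{-1}e_je_j^T$, where $e_j=\sqrt{1-a_j^2}\,(a_j^k)_{k\ge0}$ is a unit vector. For $i\ne j$,

$$e_i^Te_j=\frac{\sqrt{(1-a_i^2)(1-a_j^2)}}{1-a_ia_j}\longrightarrow0\qquad(\varepsilon\to0).$$

The norm of this matrix bounds $\|\mathcal H\|$ path by path, so $\|\mathcal H\|\le\frac12+o(1)$. Hence no factor below $2n$ is possible in Theorem 3.1 or Proposition 3.1.

**Example 5.2 (Convexity in the initial state is not enough).** Consider the scalar system

$$x_{k+1}=f(x_k)+v_k,\qquad f(x)=\min\{(2x-1)_+,1\},\qquad|m(x)|^2=(x-1)_+.$$

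Since $f\le1$, we have $\bar V(x)=(x-1)_+$. Thus $|m|^2$, $|m\circ f|^2$ and $\bar V$ are all convex, and the convexity assumption of [8] holds.

Let $s^2=\sum_kv_k^2$. If $x_\tau>1$, then some $v_k$ exceeds $1/2$, since otherwise the state never exceeds $1/2$. In that case

$$\bar V(x_\tau)\le v_{\tau-1}\le s\le2s^2.$$

So $\|\mathcal H\|^2\le2$.

On the other hand, take $v_0=1$ and $v_k=N^{-1/2}$ for $1\le k\le N$. The input energy is $2$ and the output energy is $\sqrt N$. Hence $\|\mathcal L\|=\infty$.

**Example 5.3 (A finite gain without mean-square decay).** Let $x_{k+1}=A(\omega_k)x_k+B(\omega_k)v_k$. Assume that, for some $\varrho<1$ and all $x$,

$$\mathbb E[A^TA]=I,\qquad\mathbb E[A^TB]=0,\qquad\mathbb E[B^TB]\le I,\qquad\mathbb E|Ax|\le\varrho|x|.$$

For instance, $A$ may be an orthogonal matrix multiplied by $0$ or $\sqrt2$ with equal probabilities, and $B=\pm I$ with an independent fair sign. The second moment of the undisturbed state is constant.

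Take $m(x)=1_{\{|x|>1\}}$, so that Lemma 2.1(b) applies. Put

$$V(x)=\frac{\min(|x|^2,|x|)}{1-\varrho},\qquad R(x)=\frac{|x|^2}{1-\varrho},\qquad\eta^2=\frac1{1-\varrho}.$$

We have $\mathbb EV(Ax)\le\min(|x|^2,\varrho|x|)/(1-\varrho)$, which gives (16). Expanding the square gives (17).

By Theorem 3.3, the expected number of steps spent outside the unit ball is at most $\kappa_n^2\|v\|^2/(1-\varrho)$ for every adapted disturbance.

## 6. Conclusions

For stochastic systems that are convex in the disturbance in the sense of $(A_1)$, external stability is equivalent to an energy bound on the Lyapunov function $\bar V$ at stopping times. The two gains differ by a factor that depends only on the state dimension. Its order is exactly $n$ for positively homogeneous systems, and lies between $n$ and $n\sqrt{\log n}$ in general.

We have not determined whether the logarithm is necessary, and the numerical constants have not been optimized. The comparison with the best controller in Theorem 4.1 is proved only for linear plants with quadratic cost. Its analogues for convex plants and for output feedback are not settled here.
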